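# Minimax Optimal Bandits under Weighted Information with Hidden Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit under weighted information, an agent spreads one unit of power over $K$ arms. Physically, the arms are the modes of a linear system, and the agent is assumed to know them. We ask what it costs not to know them. The agent chooses a unit input, observes the output in noise of variance $\sigma^2$ per mode, and is rewarded by the output energy. For systems of gain at most one, we show that the minimax regret is $(2+o(1))\sigma\sqrt{KT\log K}$ when $K\to\infty$ and $T\gg K\log K$. It is attained by power iterations with averaged outputs. The lower bound holds on systems where known arms allow regret $O(\sigma\sqrt{KT})$. If a fixed fraction $\alpha$ of the arms is optimal, the regret is still of order $\sigma\sqrt{KT}$, and we determine its exact constant for every $\alpha$. Finally, we apply the algorithm to gain estimation from experiments that include transients.

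## 1 Introduction

A multi-armed bandit confronts an agent with a list of actions whose rewards are unknown [1]. Müller and Rojas [2] study a version in which the agent divides a power budget among the arms, and observes each arm with variance inversely proportional to its share. They conclude that ignorance of the noise variances costs nothing asymptotically.

Their model comes from gain estimation. The arms are frequencies, and the power profile is the spectrum of the input. The agent can choose this profile only because it knows that sinusoids diagonalize the system. That knowledge is lost as soon as transients matter, since the modes of a finite-length experiment depend on the system. The power iterations method, which serves as a baseline in [2], never uses it.

In this paper we keep the gains, the noise and the power budget of [2], but rotate the arms by an unknown unitary matrix. Every input still induces a power profile, but the agent no longer knows which one. We find the worst-case price of this ignorance, including its constant.

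#### Our contributions

1. A finite-time regret lower bound for all policies, which holds even if the gains are revealed (Theorem 1).
2. An upper bound for averaged power iterations. Its leading term differs from that of the lower bound only in having $\log K+1$ in place of $\log K-2$ (Theorem 2).
3. The exact minimax constant when a fraction $\alpha$ of the arms is optimal, and the exact regret curve of the hardest systems (Theorem 3).
4. A finite-sample guarantee for gain estimation with transients and coloured noise (Corollary 2).

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 gives the application, and Section 6 concludes. The proofs are in the appendix.

### 1.1 Related work

Weighted information goes back to [3], and Chen and Li [4] consider other scalings of the noise with the allocated resource. The arms are known in these works. Power iterations for gain estimation were proposed in [5] and analysed asymptotically in [6]. Tu, Boczar and Recht [7] prove minimax lower bounds for estimating the $\mathcal H_\infty$-norm of a finite impulse response filter.

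The closest upper bounds concern the noisy power method [8, 9, 10] and Oja's algorithm [11, 12]. These works give rates, up to constant or logarithmic factors. Our potential function, the logarithm of the power on the best mode, is also used by Ene and Nguyen [13] for real matrices. With the two-dimensional outcomes of [2], noise cannot decrease the expected logarithm of a modulus. This is why our analysis loses no constant factor. Bandit PCA [14, 15] has a similar objective but only scalar feedback.

The closest lower bound is that of Simchowitz, El Alaoui and Recht [16], who show that a logarithm of the dimension is necessary with exact matrix–vector products. We borrow from them, and from Price and Woodruff [17], the idea that information about a planted direction grows at most geometrically. The recursion behind Theorem 3 is a version of Kingman's model of selection and mutation [18]. To our knowledge, the exact constants below are new.

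## 2 Problem formulation

Let $v_1,\dots,v_K$ be an unknown orthonormal basis of $\mathbb C^K$, and let $\mu_1,\dots,\mu_K\in\mathbb C$ be unknown gains. Define
$$G=\sum_{k=1}^K\mu_kv_kv_k^*,\qquad \beta=\|G\|=\max_k|\mu_k|.$$
At round $t$ the agent chooses a unit vector $u^t\in\mathbb C^K$ and observes
$$y^t=Gu^t+e^t.$$
The $e^t$ are independent circularly symmetric Gaussian vectors with covariance $\Sigma\succ0$. We write $S=\operatorname{tr}\Sigma$. The input $u^t$ is measurable with respect to the history $\mathcal F_t$, generated by the agent's random seed and $y^1,\dots,y^{t-1}$.

The induced power profile is $p^t_k=|v_k^*u^t|^2$. We use two regrets:
$$R(T)=\sum_{t=1}^T\sum_{k=1}^K(\beta^2-|\mu_k|^2)\,\mathbb Ep^t_k,\qquad R^\circ(T)=\sum_{t=1}^T\sum_{k=1}^K(\beta-|\mu_k|)\,\mathbb Ep^t_k .$$
The first equals $\sum_t\mathbb E[\beta^2-\|Gu^t\|^2]$ and corresponds to the reward in [2, Section 2.1]. The second is the regret analysed in [2]. They satisfy $\beta R^\circ\le R\le2\beta R^\circ$.

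For $1\le m<K$, let $\mathcal G(K,m)$ be the class of systems with $\beta\le1$ and at least $m$ arms of modulus $\beta$. Let $\mathcal G^+(K,m)$ be the subclass with real nonnegative gains. For white noise $\Sigma=\sigma^2I$, so that $S=K\sigma^2$, define
$$\mathcal R(K,m,T)=\inf_\pi\sup_{G\in\mathcal G(K,m)}R(T),\qquad \mathcal R^\circ(K,m,T)=\inf_\pi\sup_{G\in\mathcal G^+(K,m)}R^\circ(T).$$
The policy $\pi$ may depend on $K,m,T$ and $\sigma$. In all limits, $\sigma$ is fixed.

### 2.1 Relation to bandits with known arms

Suppose that the basis is revealed and $\Sigma=\sum_k\sigma_k^2v_kv_k^*$. The agent can then realize any power profile and compute $X^t_k=v_k^*y^t/v_k^*u^t$. As a vector in $\mathbb R^2$, this outcome has law $\mathcal N(\mu_k,\sigma_k^2I_2/(2p^t_k))$, which is the model of [2].

With known arms, white noise and $G\in\mathcal G^+(K,m)$, the policy MOSS has $R^\circ(T)=O(\sigma\sqrt{KT}+K)$ [19, Theorem 9.1]. If $m\ge\alpha K$, it can be run on $\lceil\alpha^{-1}\log T\rceil$ randomly drawn arms. These miss every optimal arm with probability at most $1/T$, so the dependence on $K$ disappears.

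## 3 Regret lower bound

The hardest systems have two gain levels:
$$G=(1-\Delta)I+\Delta P,\tag{1}$$
where $0<\Delta\le1$ and $P$ is an orthogonal projector of rank $m$.

For $0<\alpha\le p<1$, put $\Lambda=\log\frac{p(1-\alpha)}{\alpha(1-p)}$ and define
$$\Theta_\alpha(p)=\int_\alpha^p\frac{q-\alpha}{q^2(1-q)^2}\,dq=(1-2\alpha)\Lambda+\frac{1-\alpha}{1-p}+\frac\alpha p-2,$$
$$W_\alpha(p)=\int_\alpha^p(1-q)\,\Theta_\alpha'(q)\,dq=(1-\alpha)\Lambda+\frac\alpha p-1 .$$
In suitable units, these are the time and the regret that an optimal policy spends on raising the power on the optimal arms from $\alpha$ to $p$. The map $\Theta_\alpha$ is an increasing bijection from $[\alpha,1)$ to $[0,\infty)$. Set
$$\rho_\alpha=W_\alpha\circ\Theta_\alpha^{-1},\qquad c(\alpha)=\max_{\theta>0}\frac{\rho_\alpha(\theta)}{\sqrt\theta}=\max_{\alpha<p<1}\frac{W_\alpha(p)}{\sqrt{\Theta_\alpha(p)}}.$$
The function $\rho_\alpha(\theta)$ is jointly continuous and at most $\theta$. It is asymptotic to $(1-\alpha)\log\theta$ as $\theta\to\infty$, locally uniformly in $\alpha$. Hence the maximum exists and $c$ is continuous.

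**Theorem 1 (Regret lower bound).** *Let $\Sigma=\sigma^2I$ and $\alpha=m/K$, and draw $P$ in (1) uniformly at random. Every policy, even one that knows $\Delta$, satisfies for every $T$*
$$\mathbb E_PR^\circ(T)\ \ge\ \frac S\Delta\,\rho_\alpha\!\left(\frac{T\Delta^2}{S}\right).$$

On these systems $R=(2-\Delta)R^\circ$. Choosing $\Delta$ gives minimax bounds.

**Corollary 1.** *If $\log(K/m)\ge2$ and $T\ge S\log(K/m)$, then*
$$\mathcal R^\circ\ge\sqrt{ST\left(\log\tfrac Km-2\right)},\qquad \mathcal R\ge2\sqrt{ST\left(\log\tfrac Km-2\right)}-S\log\tfrac Km .$$

The proof combines two facts. The agent needs information about $P$ in order to put power on its range. It also needs power on that range in order to gain information.

As $T\to\infty$, the bound in Theorem 1 is asymptotic to $(K-m)\sigma^2\Delta^{-1}\log T$. This is the constant $\sum_k\sigma^2/\Delta_k$ of [2], summed over the suboptimal arms. With hidden arms it binds, on average over $P$, without any assumption of uniform efficiency. Table 1 compares the worst cases, using the upper bounds of the next section.

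**Table 1.** Minimax value of $R^\circ$ for nonnegative gains, with $K$ and $T$ large.

| | One optimal arm | $\alpha K$ optimal arms |
|---|---|---|
| Known arms | $O(\sigma\sqrt{KT})$ | $O(\sigma\sqrt{T\log(T)/\alpha})$ |
| Hidden arms | $(1+o(1))\,\sigma\sqrt{KT\log K}$ | of order $\sigma\sqrt{KT}$ |

## 4 The Averaged Power Iterations (API) algorithm

API repeats an input, averages the outputs, and uses the normalized average as its next input. It stores only two vectors.

> **Algorithm 1 (API).** Input: batch lengths $L_0,L_1,\dots$ and a shift $\zeta\ge0$.
> 1. Draw $z_0$ uniformly from the unit sphere of $\mathbb C^K$.
> 2. For $n=0,1,\dots$, play $z_n$ for $L_n$ rounds, let $\bar y_n$ be the average output, and set $z_{n+1}=(\zeta z_n+\bar y_n)/\|\zeta z_n+\bar y_n\|$.

We take $\zeta=0$ unless stated otherwise. With $L_n=1$ and $\zeta>0$, this is Oja's iteration.

### 4.1 Optimality of API

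Let $H=\sum_{j=m}^{K-1}1/j$, so that $H\le\log(K/m)+1$.

**Theorem 2 (Upper bound).** *Let $\Sigma\succ0$ be arbitrary, and let $G$ have at least $m$ arms of modulus $\beta$. For a constant batch length $L$ and every $T$,*
$$R(T)\le L\beta^2H+ST/L.\tag{2}$$
*Consequently:*

1. *On $\mathcal G(K,m)$, the choice $L=\lceil\sqrt{ST/H}\rceil$ gives $R(T)\le2\sqrt{STH}+H$.*
2. *On $\mathcal G^+(K,m)$, the choice $L=1$, $\zeta=\sqrt{1+ST/H}$ gives $R^\circ(T)\le\sqrt{STH}+2H$.*
3. *If $S$ is unknown, estimating it in $t_0\ge3$ initial rounds gives, on $\mathcal G(K,m)$,*
$$R(T)\le2\sqrt{STH\,\tfrac{t_0-1}{t_0-2}}+H+t_0 .$$

Together with Corollary 1, this shows that
$$\mathcal R\sim2\sigma\sqrt{KT\log(K/m)},\qquad\mathcal R^\circ\sim\sigma\sqrt{KT\log(K/m)}$$
whenever $K/m\to\infty$ and $T/(K\log(K/m))\to\infty$. By part 3 with $t_0=\lceil T^{1/4}\rceil+2$, the first constant is attained without knowing the noise level.

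### 4.2 The exact constant when many arms are optimal

If $m/K$ stays positive, the bounds above differ by a constant factor. Batch lengths adapted to the system close the gap. Let $\mathcal R^\circ_\Delta$ denote the minimax value of $R^\circ$ over the systems (1) with a given $\Delta$.

**Theorem 3 (Exact constants).** *Fix $\alpha\in(0,1)$ and let $m=\lceil\alpha K\rceil$.*

1. *With $T=\lceil\tau S\rceil$,*
$$\lim_{\tau\to\infty}\lim_{K\to\infty}\frac{\mathcal R(K,m,T)}{\sigma\sqrt{KT}}=2c(\alpha).$$
2. *For every $\theta>0$, with $T=\lceil\theta S/\Delta^2\rceil$,*
$$\lim_{\Delta\to0}\lim_{K\to\infty}\frac\Delta S\,\mathcal R^\circ_\Delta(K,m,T)=\rho_\alpha(\theta).$$

*In both statements, the inner limit stands for either $\liminf$ or $\limsup$.*

For example,
$$c(1/2)=\max_{x>0}\frac{x-1+e^{-x}}{2\sqrt{\cosh x-1}}\approx0.349 .$$

Part 2 says that the whole curve in Theorem 1 is tight. Part 1 says that no other distribution of gains is harder than two levels. The reason is a monotonicity property (Lemma 4): under our schedule, the power that misses the optimal arms moves on average to better and better arms.

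## 5 Application to gain estimation of dynamical systems

Consider a real, causal, linear time-invariant system that is reset before each experiment of length $K$. An experiment returns $\mathsf Tu+e$, where $\mathsf T$ is a lower triangular Toeplitz matrix and $e\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$. This description includes the transients. For a stable system, $\beta=\|\mathsf T\|$ tends to the $\mathcal H_\infty$-norm as $K\to\infty$.

Let $\mathsf J$ reverse time. As exploited in [5], $G=\mathsf J\mathsf T$ is real symmetric, and $\|Gu\|=\|\mathsf Tu\|$. The eigenvectors of $G$ are the hidden arms.

Two real experiments implement one complex round. Given a complex unit vector $z$, choose $\varphi$ with $\operatorname{Re}(e^{2i\varphi}z^\top z)=0$. Then $e^{i\varphi}z=(u'+iu'')/\sqrt2$ for real unit vectors $u',u''$. If $y',y''$ are their outputs, then
$$e^{-i\varphi}\,\mathsf J(y'+iy'')/\sqrt2$$
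equals $Gz$ plus circularly symmetric Gaussian noise with $S=\operatorname{tr}\Sigma_0$. Moreover, $\|\mathsf Tu'\|^2+\|\mathsf Tu''\|^2=2\|Gz\|^2$.

**Corollary 2.** *Let $\beta\le1$ and $m=1$. Run API for $N$ batches of length $L$, that is, for $2T$ real experiments with $T=NL$. The expected output energy lost is at most $2(LH+ST/L)$. The estimator $\hat B=\frac1N\sum_{n<N}\|\bar y_n\|^2-S/L$ satisfies*
$$\mathbb E|\hat B-\beta^2|\le\frac{LH}T+\frac SL+\sqrt{\frac{2S+S^2/L}{T}} .$$

For $L$ of order $\sqrt{ST/H}$ and $T\ge S$, the error is $O(\sqrt{SH/T})$. Averaging therefore removes the asymptotic bias of power iterations reported in [2, 6]. Our lower bounds do not cover the Toeplitz subclass, and we claim no optimality there.

## 6 Conclusions

Hiding the arms of a bandit under weighted information costs a factor of order $\sqrt{\log K}$ in the worst case. When a fixed fraction of the arms is optimal, it brings back a dependence on $\sqrt K$ that known arms avoid. In both regimes, averaged power iterations attain the exact leading constant of the energy regret $R$. The exact constant of $R^\circ$ for general complex gains remains open, as does the $O(1)$ correction to $\log K$ when $m=1$.

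# Appendix

## A Proof of Theorem 1: regret lower bound

Let $d(\alpha,x)=\alpha\log\frac\alpha x+(1-\alpha)\log\frac{1-\alpha}{1-x}$, with $d(\alpha,1)=\infty$. Its derivative in $x$ is $\frac{x-\alpha}{x(1-x)}$. The first lemma rests on a known bound for the beta distribution (see [20]), which we prove along the way.

**Lemma 1.** *Let $P$ be a uniform projector of rank $m=\alpha K$, and let $u$ be a random unit vector. If $x=\mathbb E\|Pu\|^2\ge\alpha$, then the mutual information satisfies $I(P;u)\ge K\,d(\alpha,x)$.*

*Proof.* If $P$ and $u$ were independent, $\|Pu\|^2$ would have the law of $B\sim\mathrm{Beta}(m,K-m)$. Let $\psi(\lambda)=\log\mathbb Ee^{\lambda B}$. The variational formula for relative entropy gives
$$I(P;u)\ge\sup_{\lambda\ge0}\{\lambda x-\psi(\lambda)\}=\int_\alpha^x\lambda(q)\,dq,$$
where $\lambda(\cdot)$ is the inverse of the increasing bijection $\psi':[0,\infty)\to[\alpha,1)$.

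Let $\mathbb E_\lambda$ denote expectation under the law of $B$ tilted by $e^{\lambda B}$, and let $q=\mathbb E_\lambda B=\psi'(\lambda)$. The derivative of $b\mapsto e^{\lambda b}b^m(1-b)^{K-m}$ integrates to zero over $[0,1]$. Together with Jensen's inequality, this gives
$$Kq-m=\lambda\,\mathbb E_\lambda[B(1-B)]\le\lambda q(1-q).$$
Thus $\lambda(q)\ge K\frac{q-\alpha}{q(1-q)}$, and integration finishes the proof. ∎

**Lemma 2.** *In the setting of Theorem 1, let $x_t=\mathbb E\|Pu^t\|^2$ and $h=\Delta^2/S$. If $x_t\ge\alpha$, then*
$$d(\alpha,x_t)\le h\sum_{i<t}x_i(1-x_i).$$

*Proof.* Given $\mathcal F_t$ and $P$, the output $y^t$ is Gaussian with mean $Gu^t$. Compare it with the Gaussian law of the same covariance and mean $(1-\Delta+\Delta x_t)u^t$. Given $\mathcal F_t$, this second law does not depend on $P$, so
$$I(P;y^t\mid\mathcal F_t)\le\frac{\Delta^2}{\sigma^2}\,\mathbb E\|Pu^t-x_tu^t\|^2=\frac{\Delta^2}{\sigma^2}\,x_t(1-x_t).$$
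The chain rule and data processing give $I(P;u^t)\le\frac{\Delta^2}{\sigma^2}\sum_{i<t}x_i(1-x_i)$. Apply Lemma 1 and divide by $K$. ∎

*Proof of Theorem 1.* Put $\theta=Th$ and $p=\Theta_\alpha^{-1}(\theta)$. Let $x(s)=x_t$ for $s\in[(t-1)h,th)$. Then
$$\mathbb E_PR^\circ(T)=\Delta\sum_{t\le T}(1-x_t)=\frac S\Delta\int_0^\theta(1-x(s))\,ds .$$
Let $D(s)=\int_0^sx(1-x)$, and define $\xi(s)\in[\alpha,1)$ by $d(\alpha,\xi(s))=D(s)$. Set $\bar p=\xi(\theta)$. Since $D$ is nondecreasing, Lemma 2 gives $x(s)\le\xi(s)\le\bar p$.

The function
$$q\mapsto\frac{\bar p-q}{q(1-q)}=\frac{\bar p}q-\frac{1-\bar p}{1-q}$$
is decreasing. Therefore $\bar p-x\ge x(1-x)\frac{\bar p-\xi}{\xi(1-\xi)}$. Integrating and substituting $D=d(\alpha,q)$ yields
$$\int_0^\theta(\bar p-x)\,ds\ge\int_0^\theta\frac{\bar p-\xi}{\xi(1-\xi)}\,D'\,ds=\int_\alpha^{\bar p}(\bar p-q)\,\Theta_\alpha'(q)\,dq .$$
Add $(1-\bar p)\theta=\int_\alpha^p(1-\bar p)\Theta'_\alpha(q)\,dq$ to both sides:
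$$\int_0^\theta(1-x)\,ds\ge W_\alpha(p)+\int_p^{\bar p}(\bar p-q)\,\Theta_\alpha'(q)\,dq .$$
The last integral is nonnegative for either ordering of $p$ and $\bar p$. Since $W_\alpha(p)=\rho_\alpha(\theta)$, the theorem follows. ∎

*Proof of Corollary 1.* Fix $p>\alpha$ and abbreviate $\Theta=\Theta_\alpha(p)$ and $W=W_\alpha(p)$. If $T\ge S\Theta$, take $\Delta=\sqrt{S\Theta/T}$ in Theorem 1 to obtain
$$\mathcal R^\circ\ge\sqrt{ST}\,\frac W{\sqrt\Theta},\qquad\mathcal R\ge2\sqrt{ST}\,\frac W{\sqrt\Theta}-SW.\tag{3}$$
For $p=1/2$ we have $\Lambda=\log\frac{1-\alpha}\alpha$, $\Theta=(1-2\alpha)\Lambda$ and $W=(1-\alpha)\Lambda-1+2\alpha$. Hence $W\le\Theta\le\log(1/\alpha)$, and
$$W^2/\Theta\ge2W-\Theta=\Lambda-2+4\alpha\ge\log(1/\alpha)-2 .\qquad∎$$

## B Proof of Theorem 2: regret upper bound

Assume $\beta>0$, since otherwise the regret is zero. Let $P$ project onto $m$ arms of modulus $\beta$. Put $q_n=\|Pz_n\|^2$ and $r_n=\beta^2-\|Gz_n\|^2$. Write $\bar y_n=Gz_n+\bar e_n$, where $\mathbb E\|\bar e_n\|^2=S/L$.

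We have $\|PGz_n\|=\beta\sqrt{q_n}$. Projecting $P\bar y_n$ onto the direction of $PGz_n$ gives
$$\|P\bar y_n\|\ge|\beta\sqrt{q_n}+\eta|,$$
where, given $z_n$, the scalar $\eta$ is a circularly symmetric Gaussian. By Jensen's formula, the average of $\log|a+\eta|$ over the phase of $\eta$ is $\max(\log|a|,\log|\eta|)$. Thus
$$\mathbb E[\log\|P\bar y_n\|^2\mid z_n]\ge\log(\beta^2q_n).$$
On the other hand, $\log x\le x-1$ gives
$$\mathbb E[\log\|\bar y_n\|^2\mid z_n]\le\log\beta^2+\frac{S/L-r_n}{\beta^2}.$$
Subtracting,
$$\mathbb E[\log q_{n+1}\mid z_n]\ge\log q_n+\frac{r_n-S/L}{\beta^2}.$$
Since $q_0\sim\mathrm{Beta}(m,K-m)$, we have $\mathbb E\log q_0=-H$. Also $q_N\le1$. Summing over $n<N$ gives $R(NL)\le L\beta^2H+NS$. Both sides of (2) are affine in $T$ between consecutive multiples of $L$, so (2) holds for all $T$. Part 1 follows by substitution.

*Part 2.* The shifted algorithm is the unshifted one applied to $\zeta I+G$. Since $(\zeta+\beta)^2-(\zeta+\mu_k)^2\ge2\zeta(\beta-\mu_k)$, inequality (2) gives
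$$2\zeta R^\circ(T)\le(\zeta+1)^2H+ST=2\zeta(\zeta+1)H .$$
Now use $\zeta\le1+\sqrt{ST/H}$.

*Part 3.* Play a fixed input $t_0$ times, and let $\hat S$ be the trace of the unbiased sample covariance. In an eigenbasis of $\Sigma$, the ratio $\hat S/S$ is a convex combination of gamma variables with shape $t_0-1$ and mean one. Hence $\mathbb E\hat S=S$ and, by convexity, $\mathbb E[S/\hat S]\le\frac{t_0-1}{t_0-2}$.

Then run API with $L=\lceil(\hat ST/H)^{1/2}\rceil$. By (2),
$$R(T)\le t_0+H+\sqrt{STH}\;\mathbb E\big[(\hat S/S)^{1/2}+(S/\hat S)^{1/2}\big],$$
and Jensen's inequality completes the proof. ∎

## C Proof of Theorem 3: exact constants

The lower bounds follow from (3) and Theorem 1, by continuity in $\alpha$. For the upper bounds, we first pass to a deterministic recursion. We then construct a good schedule for each distribution of gains. Finally, we show that the agent can select such a schedule from data.

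### C.1 The limit of many arms

Let $\mathcal N$ be the set of probability measures $\nu$ on $[0,1]$ that have mass at least $\alpha$ at the right endpoint $b(\nu)$ of their support. For $G\in\mathcal G(K,m)$, the empirical law of the squared gains $|\mu_k|^2$ belongs to $\mathcal N$.

Suppose that $\nu_i\in\mathcal N$ converges weakly to $\nu$ and that $b(\nu_i)\to b'$. Then $\nu$ is supported on $[0,b']$ and has mass at least $\alpha$ at $b'$. So $\mathcal N$ is compact and $b$ is continuous on it.

A *schedule* is a finite sequence $\ell=(\ell_n)$ of positive numbers, and its length is $\sum_n\ell_n$. Writing $w$ for the variable in $[0,1]$, define
$$\omega_0=\nu,\qquad\omega_{n+1}=\frac{w\,\omega_n+\nu/\ell_n}{\int w\,d\omega_n+1/\ell_n},\qquad F(\ell,\nu)=\sum_n\ell_n\Big(b(\nu)-\int w\,d\omega_n\Big).\tag{4}$$
For fixed $\ell$, the cost $F(\ell,\cdot)$ is continuous on $\mathcal N$.

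**Lemma 3.** *Let $K\to\infty$ along systems in $\mathcal G(K,m)$ whose empirical laws of squared gains converge to $\nu$. Run API with $L_n=\lceil\ell_nS\rceil$. Then $\|\bar y_n\|^2\to\int w\,d\omega_n+1/\ell_n$ in probability, and $R/S\to F(\ell,\nu)$.*

*Proof.* Let $Q=G^*G$. We show by induction on $n$ that $z_n^*Q^jz_n\to\int w^jd\omega_n$ in probability, for every $j\ge0$. Since $G$ is normal,
$$\bar y_n^*Q^j\bar y_n=z_n^*Q^{j+1}z_n+2\operatorname{Re}(\bar e_n^*Q^jGz_n)+\bar e_n^*Q^j\bar e_n .$$
The middle term has mean zero and variance $O(1/K)$. The last has variance $O(1/K)$ and mean $\sigma^2\operatorname{tr}(Q^j)/L_n\to\ell_n^{-1}\int w^jd\nu$. Dividing by the case $j=0$ gives the induction step. The same computation gives the base case, because $z_0$ is a normalized Gaussian vector. The regret converges by bounded convergence. ∎

### C.2 A schedule for a given distribution of gains

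Fix $a\in(0,\alpha)$ and let $\phi(q)=\frac q{2(q-a)}$. On $[\alpha,1]$ this function is decreasing, with values between $1/2$ and $\bar\phi:=\phi(\alpha)$.

Suppose first that $b(\nu)=1$, and write $\nu=\alpha\delta_1+(1-\alpha)\nu'$. Assume $\nu'\ne\delta_1$. We decompose $\omega_n=q_n\delta_1+(1-q_n)g_n$, starting from $q_0=\alpha$ and $g_0=\nu'$, and choose the lengths recursively:
$$\gamma_n=1-\int w\,dg_n,\qquad r_n=(1-q_n)\gamma_n,\qquad\frac1{\ell_n}=\varepsilon_n:=\phi(q_n)\,r_n .$$
The recursion (4) becomes
$$q_{n+1}=\frac{q_n+\alpha\varepsilon_n}{1-r_n+\varepsilon_n},\qquad g_{n+1}\ \propto\ w\,g_n+(1-\alpha)\phi(q_n)\gamma_n\,\nu' .\tag{5}$$
If $q_n\ge\alpha$, then $\varepsilon_n(q_n-\alpha)\le q_nr_n/2$, and hence
$$1-\frac{q_n}{q_{n+1}}=\frac{q_nr_n-\varepsilon_n(q_n-\alpha)}{q_n+\alpha\varepsilon_n}\ge\frac{r_n}{2(1+\varepsilon_n)} .\tag{6}$$
By induction, $\gamma_n>0$ and $q_n$ increases within $[\alpha,1)$. We also have
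$$1-q_{n+1}=\frac{(1-q_n)(1-\gamma_n)+(1-\alpha)\varepsilon_n}{1-r_n+\varepsilon_n}\ge(1-q_n)\frac{1-\gamma_n+\varepsilon_n}{1+\varepsilon_n}\ge(1-q_n)(1-\gamma_n).\tag{7}$$

The next lemma is in the spirit of Brown's monotonicity results for renewal processes [21].

**Lemma 4.** *The sequence $\gamma_n$ is nonincreasing.*

*Proof.* If $\nu'=\delta_0$, then $\gamma_n\equiv1$. Otherwise $0<\gamma_n<1$, and (5) reads
$$g_{n+1}=(1-\vartheta_n)\frac{w\,g_n}{1-\gamma_n}+\vartheta_n\nu',\qquad\frac{\vartheta_n}{1-\vartheta_n}=(1-\alpha)\,\phi(q_n)\frac{\gamma_n}{1-\gamma_n}.\tag{8}$$
Let $M_j=\int w^jd\nu'$. By Cauchy–Schwarz, $h_j=M_{j+1}/M_j$ is nondecreasing in $j$.

By (8), we can write $g_n=\sum_{j=0}^n\pi_n(j)\,w^j\nu'/M_j$, where the positive probability vectors $\pi_n$ satisfy
$$\pi_0(0)=1,\qquad\pi_{n+1}(0)=\vartheta_n,\qquad\pi_{n+1}(j+1)=\frac{1-\vartheta_n}{1-\gamma_n}\,\pi_n(j)h_j .$$
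For $0\le j\le n$, define the hazard rates and conditional means
$$\lambda_n(j)=\frac{\pi_n(j)}{\sum_{i\ge j}\pi_n(i)},\qquad\bar h_n(j)=\frac{\sum_{i\ge j}\pi_n(i)h_i}{\sum_{i\ge j}\pi_n(i)} .$$
Then $\bar h_n(0)=1-\gamma_n$, and
$$\lambda_{n+1}(0)=\vartheta_n,\qquad\lambda_{n+1}(j+1)=\lambda_n(j)\,h_j/\bar h_n(j).\tag{9}$$

We prove by induction that $\lambda_{n+1}(j)\le\lambda_n(j)$ for all $j\le n$. This holds for $n=0$, since $\lambda_0(0)=1$.

Assume it holds for $n$. Under $\pi_n$, the probability of exceeding $i$, given that the index is at least $j$, is $\prod_{l=j}^i(1-\lambda_n(l))$ for $j\le i\le n$. So this conditional law is stochastically larger under $\pi_{n+1}$. Since $h_j$ is nondecreasing, $\bar h_{n+1}(j)\ge\bar h_n(j)$ for all $j\le n$.

The case $j=0$ gives $\gamma_{n+1}\le\gamma_n$. As $\phi(q_{n+1})\le\phi(q_n)$, equation (8) then gives $\vartheta_{n+1}\le\vartheta_n$. Substituting these inequalities in (9) proves the claim for $n+1$. The induction has shown $\gamma_{n+1}\le\gamma_n$ for every $n$. ∎

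**Lemma 5.** *Fix $\kappa\in(0,1)$ and put $\Gamma=4(1+\bar\phi\kappa)$. There is a constant $C=C(a,\alpha,\kappa)$ such that, for every $\nu\in\mathcal N$ and $\tau\ge2$, some schedule of length $\tau$ satisfies*
$$F(\ell,\nu)\le\Phi(\tau):=\frac{\sqrt\Gamma}{1-\kappa}\,c(a)\sqrt\tau+C\log\tau .$$

*Proof.* If $\nu$ is a point mass, then $F=0$. Otherwise let $b=b(\nu)$, and let $\tilde\nu$ be the law of $w/b$. By (4), $F(\ell/b,\nu)=F(\ell,\tilde\nu)$. The schedule $\ell/b$ is at least as long as $\ell$, and truncation cannot increase $F$. We may therefore assume $b=1$.

Use the schedule constructed above, truncated at length $\tau$. It is finite because $\ell_n\ge1/\bar\phi$. Each batch, including the truncated one, costs at most $\ell_nr_n=1/\phi(q_n)\le2$.

Call a completed batch *early* if $\gamma_n>\kappa$, and *late* otherwise. By Lemma 4, the early batches come first. For each of them, (6) gives
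$$q_{n+1}-q_n\ge\frac{\alpha\kappa}{2(1+\bar\phi)}(1-q_n).$$
So $1-q_n$ decays geometrically during the early batches. Since $\tau\ge\ell_n\ge1/(\bar\phi(1-q_n))$, there are $O(\log\tau)$ of them. Together with the truncated batch, they cost at most $C\log\tau$.

It remains to bound the cost of the late batches, if there are any. All sums below run over these batches. Put $s_n=\gamma_n^2\ell_n$ and $s=\sum s_n$. The function $\frac{q-a}{q(1-q)^2}$ is increasing, and $\varepsilon_n\le\bar\phi\kappa$. Hence (6) gives
$$\Theta_a(q_{n+1})-\Theta_a(q_n)\ge\frac{q_n-a}{q_n(1-q_n)^2}\log\frac{q_{n+1}}{q_n}\ge\frac{r_n}{4\phi(q_n)(1-q_n)^2(1+\varepsilon_n)}\ge\frac{s_n}\Gamma .$$
The derivative $\rho_a'=1-\Theta_a^{-1}$ is decreasing. By (7) and the last display,
$$(1-\kappa)(1-q_n)\le1-q_{n+1}\le\rho_a'\Big(\sum_{i\le n}s_i/\Gamma\Big).$$
Comparing a Riemann sum with its integral yields
$$\sum s_n(1-q_n)\le\frac\Gamma{1-\kappa}\,\rho_a(s/\Gamma)\le\frac{\sqrt\Gamma}{1-\kappa}\,c(a)\sqrt s .\tag{10}$$

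Finally, $1-q_n$ is decreasing, and $1/\gamma_n$ is nondecreasing by Lemma 4. Chebyshev's sum inequality with weights $s_n$ gives
$$\sum\ell_nr_n=\sum s_n\frac{1-q_n}{\gamma_n}\le\frac1s\Big(\sum s_n(1-q_n)\Big)\Big(\sum\frac{s_n}{\gamma_n}\Big).$$
By Cauchy–Schwarz, $\sum s_n/\gamma_n\le(s\sum\ell_n)^{1/2}\le\sqrt{s\tau}$. Combining this with (10) proves the lemma. ∎

### C.3 Completing the proof

*Part 1.* Fix $\tau\ge2$. By Lemma 5, the open sets $\{\nu:F(\ell,\nu)<\Phi(\tau)+1\}$, indexed by schedules of length $\tau$, cover $\mathcal N$. Take a finite subcover.

Write $M_j(\nu)=\int w^jd\nu$. Weak convergence on $[0,1]$ is metrized by $\sum_j2^{-j}|M_j(\nu)-M_j(\hat\nu)|$. By the Lebesgue number lemma, there are $J\in\mathbb N$ and $\chi>0$ such that, for each $\hat\nu\in\mathcal N$, the set
$$\{\nu\in\mathcal N:\ \max_{j\le J}|M_j(\nu)-M_j(\hat\nu)|\le\chi\}$$
lies in one member of the subcover. Fix a finite $\chi/2$-net of $\mathcal N$ for this maximum distance. Assign to each of its points the schedule of such a member.

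The agent first runs $J$ batches of API with $\ell_n=1/J$. This costs at most $S+J$. By Lemma 3, the products $\prod_{i<n}\|\bar y_i\|^2$ converge in probability to numbers $Z_n$, with $Z_0=1$. By (4),
$$Z_{n+1}\omega_{n+1}=Z_n(w\,\omega_n+J\nu).$$
Iterating and taking total masses gives
$$Z_n=M_n(\nu)+J\sum_{i<n}Z_i\,M_{n-1-i}(\nu).$$
Thus $M_1(\nu),\dots,M_J(\nu)$ are polynomials in $Z_1,\dots,Z_J$, and the agent can estimate them consistently. It selects the net point nearest to its estimate, restarts API with the corresponding schedule, and stops at round $T$.

Consider any sequence of systems with $K\to\infty$, and pass to a subsequence whose empirical laws converge to some $\nu\in\mathcal N$. With probability tending to one, the estimation error is below $\chi/4$. The selected point is then within $\chi$ of $\nu$, so its schedule has $F(\ell,\nu)<\Phi(\tau)+1$. On the complementary event, the regret is at most $T=O(S)$. Lemma 3 therefore gives
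$$\limsup_{K\to\infty}\mathcal R(K,m,T)/S\le\Phi(\tau)+2 .$$
Divide by $\sqrt\tau$ and let $\tau\to\infty$. Then let $\kappa\to0$, and finally $a\uparrow\alpha$. The bound tends to $2c(\alpha)$.

*Part 2.* Here $\nu'=\delta_{(1-\Delta)^2}$ is known, and $\gamma_n\equiv\gamma:=\Delta(2-\Delta)$. For $\Delta<1$, take $\kappa=\gamma$ and $\tau=\theta/\Delta^2$. Every completed batch is late, and $s/\Gamma\le\gamma^2\tau/4\le\theta$. The first inequality in (10) gives
$$F(\ell,\nu)\le2+\frac{\Gamma}{\gamma(1-\gamma)}\,\rho_a(\theta).$$
By Lemma 3,
$$\limsup_{K\to\infty}\frac\Delta S\,\mathcal R^\circ_\Delta\le\frac\Delta{2-\Delta}F(\ell,\nu)\le2\Delta+\frac{\Gamma\,\rho_a(\theta)}{(2-\Delta)^2(1-\gamma)} .$$
The right-hand side tends to $\rho_a(\theta)$ as $\Delta\to0$. Letting $a\uparrow\alpha$ finishes the proof. ∎

## D Proof of Corollary 2: gain estimation

The energy bound is twice (2). For the estimator, let $r_n=\beta^2-\|Gz_n\|^2$ and write
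$$\|\bar y_n\|^2-S/L=\beta^2-r_n+D_n,\qquad D_n=2\operatorname{Re}(\bar e_n^*Gz_n)+\big(\|\bar e_n\|^2-S/L\big).$$
The $D_n$ are martingale differences. Their two terms are uncorrelated, with variances at most $2S/L$ and $S^2/L^2$. Hence
$$\mathbb E\Big|\frac1N\sum_{n<N}D_n\Big|\le\sqrt{\frac{2S+S^2/L}{T}} .$$
Moreover, $r_n\ge0$ and $\frac1N\sum_{n<N}\mathbb Er_n=R(T)/T\le LH/T+S/L$. The triangle inequality gives the claim. ∎
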